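# Social Shaping of Linear-Quadratic Multi-Agent Systems over an Infinite Horizon: An Exact Condition for Population-Independent Price Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon resource markets among agents with linear dynamics, quadratic utilities and known exogenous loads. A coordinator prescribes a set of permitted agent types. It knows only that some plan, bounded in mean square across the population, leaves a fixed reserve per agent at every step. We determine when this guarantees a competitive equilibrium whose price is bounded independently of time, the number of agents, the loads and the supply profile. For bounded sets of stabilizable types of fixed dimension, with input weights bounded away from zero, it does so if and only if one series, computed from the agents' unconstrained LQR responses, converges. For fixed dynamics, it follows that an upper bound on the state weights suffices if and only if no open-loop eigenvalue lies on the unit circle. Adding a lower bound on those modes always suffices. Without one, $n$ integrator agents with suitable loads can raise the price exponentially in $n$ under a constant and ample supply, although the price would be zero if all of them chose the largest permitted weight.

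## I. INTRODUCTION

In a self-sustained multi-agent system (MAS), such as an islanded microgrid, agents trade a limited resource and use it to control their own states. A competitive equilibrium allocates the resource efficiently, but its price may be unaffordable. *Social shaping* restricts the utility functions that agents may choose, so that the price stays below an agreed threshold. It was introduced for static markets in [1], [2].

Salehi, Chen, Petersen, Ratnam and Shi [3] extended the idea to linear-quadratic agents over a finite horizon. They obtained sufficient conditions of the form $Q_i\le\delta_{\max}I$ on the state weights. Their limit $\delta_{\max}$ depends on the population and the horizon. For a fixed supply per agent it tends to zero as the population grows, and for many systems it also does so as the horizon grows. They left infinite horizons and network constraints as open directions.

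The sequel [4] shows that, for suitable initial states, the infinite-horizon price eventually vanishes, but its preference sets still concern finite horizons. Equilibria on networks are studied in [5]–[7], and feedback adjustment of utilities in [8]. To our knowledge, no earlier work characterizes the preference sets that keep arbitrarily large markets affordable when demand persists.

General optimization results do not answer this question. Slater's condition bounds the sum of all prices through the total disutility of a strictly feasible plan [9], and that total grows with the duration of the demand. Turnpike theory studies supporting prices in a given economy [10], [11]. Results on decay of sensitivity [12], [13] rely on controllability and observability conditions. Their extension to inequality constraints, discussed in [12], also needs uniform linear independence of the active constraints, which may fail during a long shortage.

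We consider bounded sets of stabilizable linear-quadratic types of fixed dimension, with input weights bounded away from zero. Markets must admit a plan that is bounded in mean square and has a positive reserve. In this setting we prove the following.

- A set of types admits a price bound that is uniform in time, population, loads and supply if and only if its *memory index* (9) is finite (Theorem 1). In that case, rescaling the utilities meets any threshold. Otherwise no rescaling does.

- For fixed dynamics, the one-sided sets $0<Q\le\delta I$ used in [3] have finite index exactly when there is no eigenvalue on the unit circle. A lower bound on $Q$ along the corresponding eigenvectors restores finiteness (Theorem 2). For integrators the failure can be exponential in the population, even with constant supply, and it is caused by nearly indifferent agents (Theorem 3).

- The price bound extends to network capacity constraints that each have a reserve. With a uniform lower bound on $Q$ and a uniform upper bound on the Riccati solutions, it also holds in the finite-horizon model of [3], independently of the horizon (Propositions 2 and 3).

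The proof has two main steps. First, an agent of order $d$ can respond strongly on only about $d$ time scales, although the population may use arbitrarily many. This is related in spirit to the peak-gain inequality of Boyd and Doyle [14]. Second, Slater's argument can be localized in time. For this we borrow the cutoff method of elliptic regularity theory and the IMS localization identity [15].

Section II formulates the problem, and Section III proves the characterization. Section IV treats explicit preference sets, and Section V treats networks and finite horizons. Section VI gives an example, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. For population vectors $z=(z_1,\dots,z_n)$ we use the per-agent inner product $\langle z,z'\rangle=\frac1n\sum_i z_i^\top z_i'$, with norm $|z|$. For signals, $\|z\|_\infty=\sup_t|z(t)|$ and $\langle z,z'\rangle_2=\sum_t\langle z(t),z'(t)\rangle$, with norm $\|z\|_2$. Signals are extended by zero to negative times. A star denotes an adjoint.

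## II. PROBLEM FORMULATION

### A. The Dynamic Multi-agent Model

Agent $i\in\{1,\dots,n\}$ has a given initial state and dynamics

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad t=0,1,\dots,\tag{1}$$

where $x_i(t)\in\mathbb R^d$ and $u_i(t)\in\mathbb R^m$. The known load $w_i$ may represent ambient heat, withdrawals from a store, or a moving set point. It is zero in [3].

The running utility is $-x_i^\top Q_ix_i-u_i^\top R_iu_i$, and the resource consumed is $\|u_i\|^2$. The consumption $u_i^\top H_iu_i$ of [3] takes this form after replacing $u_i$ by $H_i^{1/2}u_i$. The total supply is $C(t)$, and $c(t)=C(t)/n$. Each agent's *type* $\theta=(A,B,Q,R)$ belongs to a set $\Theta$.

**Assumption 1.** The dimensions $d,m$ are fixed. There are positive constants $\alpha,\beta,\delta,\underline r,\bar r$ such that every type in $\Theta$ has $(A,B)$ stabilizable and

$$\|A\|\le\alpha,\quad\|B\|\le\beta,\quad 0<Q\le\delta I,\quad \underline rI\le R\le\bar rI .$$

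Put $\Delta=\max\{\delta,\bar r\}$. For each type, let $P\ge Q$ be the stabilizing solution of the algebraic Riccati equation, and set

$$W=R+B^\top PB,\qquad F=W^{-1}B^\top PA,\qquad A_c=A-BF .$$

Then $A_c$ is Schur stable. Completing the square gives, for all $x,u$,

$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u+Fx)^\top W(u+Fx).\tag{2}$$

Restricting preferences cannot repair an inadequate supply, so we require a reserve.

**Definition 1.** Let $\gamma,\epsilon>0$. A market is *$(\gamma,\epsilon)$-adequate* if (1) has a trajectory $y=(\bar x,\bar u)$ from the given initial states, called a *reserve plan*, such that

$$|y(t)|\le\gamma,\qquad |\bar u(t)|^2\le c(t)-\epsilon\qquad\text{for all }t\ge0.\tag{3}$$

It is *transient* if such a plan can be chosen square summable.

This condition does not involve the preferences. For example, suppose there are no loads, $\|A_i\|\le1$, $\|x_i(0)\|\le\gamma$ and $c(t)\ge\epsilon$. Then consuming nothing is a reserve plan.

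### B. System-level Equilibria

We eliminate the trading variables as in [3, Sec. III]. Since total payoffs may diverge, we use Gale's catching-up criterion [10].

**Definition 2.** Prices $\lambda_t\ge0$ and a trajectory $(x,u)$ form a *competitive equilibrium* if the following hold.

(i) Let $J_{i,N}=\sum_{t<N}\big(x_i^\top Q_ix_i+u_i^\top(R_i+\lambda_tI)u_i\big)$. For every other trajectory of agent $i$, with corresponding cost $J'_{i,N}$, we have $\liminf_N(J'_{i,N}-J_{i,N})\ge0$.

(ii) $|u(t)|^2\le c(t)$ for all $t$, with equality when $\lambda_t>0$.

Consider a transient market. Put $\xi=x-\bar x$, $v=u-\bar u$ and $\ell=W^{1/2}(v+F\xi)$, where matrices act agent by agent. Define

$$G_\theta(0)=\begin{bmatrix}0\\R\end{bmatrix},\qquad G_\theta(t)=\begin{bmatrix}Q\\-RF\end{bmatrix}A_c^{t-1}B\quad(t\ge1).$$

Let $D_\theta(t)$ be $R^{-1}$ times the lower block of $G_\theta(t)$. Since $\xi(0)=0$,

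$$(Q\xi,Rv)=\mathcal G\ell,\qquad v=\mathcal D\ell,\tag{4}$$

where $\mathcal G$ and $\mathcal D$ are the causal convolutions with $G_\theta(t)W^{-1/2}$ and $D_\theta(t)W^{-1/2}$.

A trajectory has finite disutility exactly when $\ell$ is square summable. Summing (2) then gives $\langle\xi,Q\xi\rangle_2+\langle v,Rv\rangle_2=\|\ell\|_2^2$. In particular, $\|\mathcal G\ell\|_2^2\le\Delta\|\ell\|_2^2$. Maximizing social welfare is therefore the case $\tau=1$ of

$$\min_\ell\ \|\ell\|_2^2+2\tau\langle y,\mathcal G\ell\rangle_2\quad\text{s.t.}\quad|\bar u(t)+(\mathcal D\ell)(t)|^2\le c(t),\quad t\ge0.\tag{5}$$

**Proposition 1.** *Consider a transient market under Assumption 1. For each $\tau\in[0,1]$, problem (5) has a unique solution. There are unique prices $\lambda_t\ge0$ satisfying Definition 2(ii) and*

$$\ell=-\tau\mathcal G^*y-\mathcal D^*\pi,\qquad \pi(t):=\lambda_tu(t).\tag{6}$$

*The signal $\pi$ is supported in a finite set independent of $\tau$, is continuous in $\tau$, and vanishes at $\tau=0$. At $\tau=1$ we obtain the unique competitive equilibrium.*

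*Proof.* The solution is the projection of $-\tau\mathcal G^*y$ onto a closed convex set containing $0$. It is therefore unique, continuous in $\tau$, and zero at $\tau=0$.

The corresponding inputs form a compact set of square-summable signals. Hence there is $N_0$ such that $|u(t)|^2\le\epsilon/2$ for all $t\ge N_0$ and all $\tau$. Since $c(t)\ge\epsilon$, these later constraints hold throughout a neighborhood of the solution. By convexity they can be dropped.

The remaining finitely many constraints are strict at $\ell=0$, so the Karush–Kuhn–Tucker theorem gives (6). On signals supported in $[0,N_0)$, the operator $\mathcal D^*$ is triangular with invertible diagonal. Thus $\pi$ is unique and continuous in $\tau$, and $\lambda_t=|\pi(t)|/\sqrt{c(t)}$.

At $\tau=1$, equation (6) says that each agent minimizes its convex total cost at these prices. So we have an equilibrium. Conversely, sum Definition 2(i) over the agents and use (ii). This shows that any equilibrium has total disutility no larger than that of any feasible trajectory, so it solves (5). Its prices then vanish for $t\ge N_0$, and individual optimality gives (6). ∎

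We record two consequences. In equilibrium, define each agent's costate by

$$p(t)=\sum_{s\ge0}(A_c^\top)^s\big[Qx(t+s)-F^\top(R+\lambda_{t+s}I)u(t+s)\big].$$

Varying $\ell(t)$ alone gives the first equation below, and the second follows from it:

$$(R+\lambda_tI)u(t)=-B^\top p(t+1),\qquad p(t)=Qx(t)+A^\top p(t+1).\tag{7}$$

Next, for any $\tau$, a positive price implies $|u(t)|^2\ge|\bar u(t)|^2+\epsilon$. Since $\langle v,u\rangle\ge|u|(|u|-|\bar u|)$, we obtain

$$\langle v(t),\pi(t)\rangle\ge\max\Big\{\epsilon_0|\pi(t)|,\ \frac\epsilon2\lambda_t\Big\},\qquad \epsilon_0:=\sqrt{\gamma^2+\epsilon}-\gamma.\tag{8}$$

### C. Social Shaping Problem

**Definition 3.** Consider all $(\gamma,\epsilon)$-adequate markets, of any size, with types in $\Theta$. The *worst-case price* $\Lambda(\Theta,\gamma,\epsilon)$ is the infimum of the numbers $\lambda^\dagger$ such that each of these markets has an equilibrium with $\lambda_t\le\lambda^\dagger$ for all $t$. It is infinite if there is no such number.

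Multiplying all $Q$ and $R$ by $s>0$ preserves adequacy and multiplies prices by $s$. If $\Lambda$ is finite, a rescaling of $\Theta$ therefore meets any given threshold. If it is infinite, no rescaling meets any threshold. Our problem is to characterize the sets for which $\Lambda<\infty$.

## III. EXACT CONDITION FOR SOCIAL SHAPING

Assumption 1 holds throughout this section.

### A. The Memory Index

Suppose an agent's input is disturbed once and the agent then recovers optimally at zero price. The matrix $G_\theta(t)$ describes its marginal disutility $t$ steps later. For $t\ge1$, define

$$E_\theta(t)=\sum_{s\ge t}\|G_\theta(s)\|_F^2,\qquad \bar E(t)=\sup_{\theta\in\Theta}E_\theta(t).$$

The *memory index* of $\Theta$ is

$$\boxed{\ \mathcal M(\Theta)=\sum_{t\ge1}\ \sup_{\theta\in\Theta}E_\theta(t).\ }\tag{9}$$

Let $X>0$ solve $X=A_c^\top XA_c+Q^2+F^\top R^2F$. Then $E_\theta(t)=\|X^{1/2}A_c^{t-1}B\|_F^2$. Thus the index is determined by one Riccati equation and one Lyapunov equation per type.

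**Lemma 1.** *There is a constant $\kappa$, depending only on the dimensions and constants in Assumption 1, such that every type satisfies $\|W\|\le\kappa$ and $\sum_tE_\theta(t)\le\kappa$. In particular, $t\bar E(t)\le\kappa$.*

*Proof.* Let $\chi$ and $\chi_c$ be the characteristic polynomials of $A$ and $A_c$. For $|z|=1$ with $\chi(z)\ne0$, put $\Phi=(zI-A)^{-1}B$. The Hermitian form of (2), with $x=\Phi u$, gives the classical return difference identity

$$R+\Phi^*Q\Phi=(I+F\Phi)^*W(I+F\Phi).$$

Taking determinants,

$$|\chi_c(z)|^2\det W=|\chi(z)|^2\det(R+\Phi^*Q\Phi).\tag{10}$$

We have $|\chi|\le(1+\alpha)^d$ and $\|\Phi\|\le\beta(1+\alpha)^{d-1}/|\chi|$. So the right side of (10) is at most $b^m|\chi|^{2-2m}$, where $b=(1+\alpha)^{2d}(\bar r+\delta\beta^2)$. By Jensen's formula, $\log|\chi_c|$ has mean zero on the unit circle and $\log|\chi|$ has nonnegative mean. Hence $\det W\le b^m$. Since $W\ge\underline rI$, we get $\|W\|\le b^m\underline r^{1-m}$.

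Now put $\hat A=P^{1/2}A_cP^{-1/2}$ and $\hat B=P^{1/2}BW^{-1/2}$. By (2), the matrix $[\hat A\ \ \hat B]$ is a contraction, so $\hat B\hat B^\top\le I-\hat A\hat A^\top$. Telescoping gives $\sum_{t\ge0}\|\hat A^t\hat B\|_F^2\le d$.

Also $X\le\Delta P$, because $P=A_c^\top PA_c+Q+F^\top RF$. Therefore $\sum_tE_\theta(t)\le d\Delta\|W\|$. The last assertion follows because $E_\theta$ is nonincreasing. ∎

Each single type thus has index at most $\kappa$. An infinite index can arise only from different types responding on different time scales. To separate these scales, let

$$I_1=\{0,1,2,3\},\qquad I_j=\{2^j,\dots,2^{j+1}-1\}\quad(j\ge2),$$

and write $|I_j|$ for the number of elements.

**Lemma 2.** *For each type there are numbers $\eta_j\ge0$, with $\sum_{j\ge2}\eta_j\le d$, such that*

$$\|G_\theta(t)\|^2\le4\eta_j\,2^{-j}\bar E(2^{j-1}),\qquad t\in I_j,\quad j\ge2.\tag{11}$$

*Proof.* Let $O=\begin{bmatrix}Q\\-RF\end{bmatrix}$ and $\zeta(s)=\|OA_c^sX^{-1/2}\|_F^2$. The definition of $X$ gives $\sum_{s\ge0}\zeta(s)=d$. For $t\in I_j$ and $2^{j-2}\le s<2^{j-1}$, factor

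$$G_\theta(t)=\big(OA_c^sX^{-1/2}\big)\big(X^{1/2}A_c^{t-s-1}B\big).$$

Then $\|G_\theta(t)\|^2\le\zeta(s)E_\theta(t-s)\le\zeta(s)\bar E(2^{j-1})$. Average over these $2^{j-2}$ values of $s$, and let $\eta_j$ be the sum of the corresponding $\zeta(s)$. ∎

Suppose $\mathcal M(\Theta)<\infty$. Then, for agent $i$, the $(t,s)$ blocks of both $\mathcal G$ and $\mathcal D$ have norm at most $k_i(t-s)$, where $k_i$ vanishes at negative times and

$$k_i(t)=\frac{\omega_j\sqrt{\eta_{ij}}}{|I_j|}\quad(t\in I_j),\qquad\sum_{j\ge1}\eta_{ij}\le d+1,\qquad\sum_{j\ge1}\omega_j^2<\infty.\tag{12}$$

Indeed, with $c_0=\underline r^{-1/2}\max\{1,1/\underline r\}$, take

$$\eta_{i1}=1,\qquad\omega_1=4c_0\max\{\bar r,\sqrt\kappa\},\qquad\omega_j^2=c_0^2\,2^{j+2}\bar E(2^{j-1})\quad(j\ge2).$$

Monotonicity of $\bar E$ gives $\sum_{j\ge2}\omega_j^2\le16c_0^2\mathcal M(\Theta)$. The sequence $\omega$ is common to all agents.

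### B. A Local Estimate

For a sequence $\omega$ as in (12) and an integer $T\ge1$, set

$$g(t)=\min\{|t|/T,1\},\qquad g_j=\min\{2|I_j|/T,1\},$$

$$\Gamma^2=(d+1)\sum_j\omega_j^2,\qquad\sigma_T^2=(d+1)\sum_jg_j^2\omega_j^2.$$

Then $g\le g_j$ on $I_j$, and $\sigma_T\to0$ as $T\to\infty$ by dominated convergence. For a signal $z$, let $[z]_T$ be the supremum of the averages of $|z(t)|$ over $T$ consecutive integers.

A family $k=(k_i)$ of nonnegative kernels acts by convolution, agent by agent, on nonnegative signals $z_i(t)$, $t\in\mathbb Z$. Let $\|k\|$ and $\|k\|_T$ be the smallest constants such that

$$\|k*z\|_\infty\le\|k\|\,\|z\|_\infty,\qquad\|k*z\|_\infty\le\|k\|_T\,[z]_T.$$

Both are unchanged by the reflection $\check k(t)=k(-t)$. Moreover, $\|k*k'\|\le\|k\|\|k'\|$ and $\|k*k'\|_T\le\|k\|\|k'\|_T$.

**Lemma 3.** *If $k$ satisfies (12) and $K=k*\check k$, then for every population size,*

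$$\|gK\|\le2\Gamma\sigma_T,\qquad\|g^2K\|_T\le8\Gamma\sigma_T.$$

*Proof.* Fix $t$. Let $z_{ij}$ be the average of $z_i$ over $t-I_j$, and let $Z_j$ be the average of $|z|$ over the same set. For $l=0,1,2$, Cauchy–Schwarz gives

$$\big((g^lk_i)*z_i\big)(t)^2\le(d+1)\sum_jg_j^{2l}\omega_j^2z_{ij}^2.$$

The triangle inequality gives $\frac1n\sum_iz_{ij}^2\le Z_j^2$. Hence

$$\big|((g^lk)*z)(t)\big|^2\le(d+1)\sum_jg_j^{2l}\omega_j^2Z_j^2.$$

Clearly $Z_j\le\|z\|_\infty$. Covering $t-I_j$ by $\lceil|I_j|/T\rceil$ windows also gives $g_jZ_j\le2[z]_T$. Consequently,

$$\|k\|\le\Gamma,\quad\|gk\|\le\sigma_T,\quad\|gk\|_T\le2\Gamma,\quad\|g^2k\|_T\le2\sigma_T.$$

Since $g(s+t)\le g(s)+g(t)$, we have pointwise

$$gK\le(gk)*\check k+k*(g\check k),$$

$$g^2K\le(g^2k)*\check k+2(gk)*(g\check k)+k*(g^2\check k).$$

Convolution is commutative, so the four bounds above give the result. ∎

Put $Y_*=\Delta\gamma^2/\epsilon_0$, and choose $T$ so large that

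$$24\,\Gamma\sigma_T\,Y_*(\gamma+4Y_*)<\Delta\gamma^2.\tag{13}$$

The next lemma does not use time invariance.

**Lemma 4.** *Let $\mathcal G,\mathcal D$ act agent by agent, with blocks bounded by kernels satisfying (12). Assume $\|\mathcal G\ell\|_2^2\le\Delta\|\ell\|_2^2$ for all $\ell$, and $\|y\|_\infty\le\gamma$. Let $\pi_\tau$, $0\le\tau\le1$, be a continuous path of signals supported in a fixed finite set, with $\pi_0=0$. Suppose that*

$$v_\tau=-\mathcal D(\tau\mathcal G^*y+\mathcal D^*\pi_\tau)$$

*satisfies $\langle v_\tau(t),\pi_\tau(t)\rangle\ge\epsilon_0|\pi_\tau(t)|$ for all $t,\tau$. Then, for every $\tau$ and every window $J_0$ of $T$ consecutive integers,*

$$\frac1T\sum_{t\in J_0}\langle v_\tau(t),\pi_\tau(t)\rangle\le\Delta\gamma^2.$$

*Proof.* Fix $\tau$, omit it from the notation, and put $Y=[\pi]_T$. Let

$$\phi_t=\max\{0,\ 1-\operatorname{dist}(t,J_0)/T\}.$$

Its support $J$ is an interval of at most $3T$ integers, so $\sum_{t\in J}|\pi(t)|\le3TY$. Also $|\phi_t-\phi_s|\le g(t-s)$.

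Write $\Pi=\mathcal D\mathcal D^*$ and $\Sigma=\mathcal D\mathcal G^*$. For agent $i$, their $(t,s)$ blocks have norm at most $K_i(t-s)$. Since $\Pi$ is self-adjoint,

$$\langle\Pi\pi,\phi^2\pi\rangle_2=\|\mathcal D^*\phi\pi\|_2^2+\frac12\sum_{t,s}(\phi_t-\phi_s)^2\langle\Pi(t,s)\pi(s),\pi(t)\rangle.$$

Each nonzero term of the double sum has $t\in J$ or $s\in J$. By symmetry and Lemma 3, the last term has absolute value at most

$$\|g^2K\|_T\,Y\sum_{t\in J}|\pi(t)|\le24T\Gamma\sigma_TY^2.$$

Similarly,

$$\langle\Sigma y,\phi^2\pi\rangle_2=\langle\mathcal G^*\phi y,\mathcal D^*\phi\pi\rangle_2+\sum_{t,s}\phi_t(\phi_t-\phi_s)\langle\Sigma(t,s)y(s),\pi(t)\rangle,$$

and the last term has absolute value at most $3TY\|gK\|\gamma\le6T\Gamma\sigma_T\gamma Y$.

The two main terms satisfy

$$-\tau\langle\mathcal G^*\phi y,\mathcal D^*\phi\pi\rangle_2-\|\mathcal D^*\phi\pi\|_2^2\le\frac14\|\mathcal G^*\phi y\|_2^2\le\frac34T\Delta\gamma^2.$$

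Now $v=-\tau\Sigma y-\Pi\pi$, and every $\langle v(t),\pi(t)\rangle$ is nonnegative. Therefore

$$\frac1T\sum_{t\in J_0}\langle v(t),\pi(t)\rangle\le\frac1T\langle v,\phi^2\pi\rangle_2\le\frac34\Delta\gamma^2+6\Gamma\sigma_TY(\gamma+4Y).\tag{14}$$

Taking the supremum over $J_0$ shows that $\epsilon_0Y$ is at most the right side of (14). By (13), this excludes $Y=Y_*$. But $Y$ is continuous in $\tau$ and vanishes at $\tau=0$. Hence $Y<Y_*$ for all $\tau$, and (13) and (14) give the claim. ∎

### C. The Characterization

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma,\epsilon>0$. Then*

$$\Lambda(\Theta,\gamma,\epsilon)<\infty\iff\mathcal M(\Theta)<\infty.$$

*More precisely:*

*(i) Suppose $\mathcal M(\Theta)<\infty$, and choose $T=T(\Theta,\gamma,\epsilon)$ by (13). Every $(\gamma,\epsilon)$-adequate market with types in $\Theta$ has a competitive equilibrium satisfying*

$$\frac1T\sum_{t=t_0}^{t_0+T-1}\lambda_t\le\frac{2\Delta\gamma^2}{\epsilon}\qquad\text{for all }t_0\ge0.\tag{15}$$

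*In particular, $\lambda_t\le2T\Delta\gamma^2/\epsilon$ at every step.*

*(ii) Suppose $\mathcal M(\Theta)=\infty$. There are $(\gamma,\epsilon)$-adequate markets with types in $\Theta$, zero initial states and finitely supported loads whose unique equilibrium has arbitrarily large $\lambda_0$.*

*Proof.* (i) For a transient market, Proposition 1 and (8) verify the hypotheses of Lemma 4. Its conclusion and (8) give (15).

For a general market, replace the reserve plan by zero after time $N$, and change the loads so that the truncated plan satisfies (1). The new market is transient and $(\gamma,\epsilon)$-adequate, and its loads agree with the original ones for $t<N$. Its equilibrium satisfies (15) and $\|\pi\|_\infty\le TY_*$.

Each of the finitely many agents has exponentially decaying kernels. By (4) and (6), the states, inputs and costates are therefore bounded uniformly in $t$ and $N$. Along a diagonal subsequence they converge at every $t$, as do the prices. The limit satisfies (1), (7), (15) and Definition 2(ii), and has bounded costates.

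To check Definition 2(i), let $(\xi',v')$ be the difference between another trajectory of an agent and its limiting trajectory. By (7), the linear terms in the cost difference telescope:

$$J'_{i,N}-J_{i,N}=S_N-2p(N)^\top\xi'(N),$$

$$S_N:=\sum_{t<N}\big(\xi'^\top Q\xi'+v'^\top(R+\lambda_tI)v'\big).$$

Since $Q,R>0$, the quantity $\|\xi'(N)\|^2$ is at most a constant times $S_N-S_{N-1}$. If $S_N\to\infty$, the cost difference tends to infinity. Otherwise $\xi'(N)\to0$, and the difference has a nonnegative limit. This proves (i).

(ii) Put $\nu_j=2^j\bar E(2^j)$. By Lemma 1 and Cauchy condensation, $0<\nu_j\le\kappa$ and $\sum_j\nu_j=\infty$. Let

$$b_j=\nu_j-\tfrac12\nu_{j+1}=2^j\big(\bar E(2^j)-\bar E(2^{j+1})\big)\ge0.$$

For each $j\ge2$, a type $\theta_j$ that nearly attains $\bar E(2^j)$ satisfies

$$\sum_{t\in I_j}\|G_{\theta_j}(t)\|_F^2\ge2^{-j}b_j/2.$$

(If $b_j=0$, any type will do.) Some column $z_j(t)$ of $G_{\theta_j}(t)$ carries at least a fraction $1/m$ of this sum. By (11), $\|z_j(t)\|^2\le8d\,4^{-j}\nu_{j-1}$ on $I_j$. Consequently,

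$$L_j:=\sum_{t\in I_j}\|z_j(t)\|\quad\text{satisfies}\quad L_j^2\ge\frac{b_j^2}{32dm^2\nu_{j-1}}.$$

Let $V_n=\sum_{j=2}^{n+1}\nu_j$. Over the same range of $j$, we have $\sum b_j\ge(V_n-\kappa)/2$ and $\sum\nu_{j-1}\le V_n+\kappa$. For large $n$, Cauchy–Schwarz gives

$$\sum_{j=2}^{n+1}L_j^2\ge\frac{(V_n-\kappa)^2}{128dm^2(V_n+\kappa)}\longrightarrow\infty.\tag{16}$$

Take $n$ agents, indexed by $j=2,\dots,n+1$, with types $\theta_j$. Set

$$y_j(t)=-\sqrt n\,\gamma\,\frac{z_j(t)}{\|z_j(t)\|}\qquad\text{if }t\in I_j\text{ and }z_j(t)\ne0,$$

and $y_j(t)=0$ otherwise. Define the loads so that $y$ satisfies (1). The sets $I_j$ are disjoint, so $\|y\|_\infty\le\gamma$. Also $y(0)=0$.

Set $c(0)=\epsilon$, and solve (5) at $\tau=1$ with only the constraint at time zero. The solution has bounded consumption. For $t\ge1$, let $c(t)$ be a constant larger than both this bound and $\gamma^2+\epsilon$. The resulting market is adequate and transient. By Proposition 1, the solution just found is its unique equilibrium, and $\lambda_t=0$ for $t\ge1$.

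At time zero, (6) becomes

$$(W_j+\lambda_0I)u_j(0)=-\sum_tG_{\theta_j}(t)^\top y_j(t).$$

One component of the right side equals $\sqrt n\,\gamma L_j$. Since $|u(0)|^2\le\epsilon$, we obtain

$$(\kappa+\lambda_0)^2\epsilon\ge\gamma^2\sum_{j=2}^{n+1}L_j^2.$$

By (16), $\lambda_0\to\infty$ as $n\to\infty$. ∎

## IV. EXPLICIT SOCIAL SHAPING

We now fix the dynamics and ask which restrictions on the state weights give a finite index.

### A. Modes on the Unit Circle

**Theorem 2.** *Let Assumption 1 hold, and suppose that only finitely many pairs $(A,B)$ occur in $\Theta$.*

*(i) Suppose there is $\underline\delta>0$ such that every type satisfies $x^*Qx\ge\underline\delta\|x\|^2$ whenever $Ax=\mu x$ with $|\mu|=1$. Then $\mathcal M(\Theta)<\infty$.*

*(ii) Suppose $\Theta$ contains types $(A,B,Q_k,R_k)$ with $Q_k\to0$, where $A$ has an eigenvalue on the unit circle. Then $\mathcal M(\Theta)=\infty$.*

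*In particular, for fixed $(A,B,R)$, the set $0<Q\le\delta I$ has finite worst-case price if and only if $A$ has no eigenvalue on the unit circle.*

*Proof.* (i) We first show that the closed-loop spectral radii are bounded by some $\varrho<1$. Otherwise, for one pair $(A,B)$, there is a sequence of types with closed-loop eigenvalues approaching the unit circle.

If $A_cx=\mu x$, put $u=-Fx$ and $p=Px$. The identities $P=Q+A^\top PA_c$, $RF=B^\top PA_c$ and (2) give

$$\mu x=Ax+Bu,\qquad p=Qx+\mu A^\top p,\qquad Ru=-\mu B^\top p,$$

$$x^*Qx+u^*Ru=(1-|\mu|^2)x^*p.$$

Normalize $(x,u,p)$ to unit length and pass to a subsequence along which all these quantities converge. In the limit, $|\mu|=1$, $u=0$, $x^*Qx=0$ and $Ax=\mu x$. The hypothesis forces $x=0$. Then $A^\top p=\mu^{-1}p$ and $B^\top p=0$, so stabilizability forces $p=0$. This contradicts the normalization.

The matrix $\tilde A=X^{1/2}A_cX^{-1/2}$ is a contraction. On the circle of radius $\varrho_1=(1+\varrho)/2$, its resolvent has norm at most $2^{d-1}(\varrho_1-\varrho)^{-d}$. By Cauchy's formula, $\|\tilde A^t\|$ decays exponentially, uniformly over $\Theta$. Since $E_\theta(t)\le\kappa\|\tilde A^{t-1}\|^2$, the index is finite.

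(ii) Suppose the index is finite. By (11) and Cauchy–Schwarz, the series $\sum_t\|D_\theta(t)\|$ are uniformly bounded and have uniformly vanishing tails. The functions

$$\hat D_\theta(z)=\sum_{t\ge0}D_\theta(t)z^{-t}=I-F(zI-A_c)^{-1}B$$

are therefore uniformly bounded and equicontinuous on the unit circle. So are their determinants, which equal $\chi/\chi_c$.

For the given types, all these determinants vanish at a common eigenvalue $z_0$ of $A$ on the circle. Hence there is a nearby point $z$ of the circle, not an eigenvalue of $A$, where they all have modulus at most $1/2$. But (10) and $W_k\ge R_k$ give

$$|\det\hat D_{\theta_k}(z)|^2\ge\frac{\det R_k}{\det(R_k+\Phi^*Q_k\Phi)}\longrightarrow1,$$

a contradiction. The final assertion follows from Theorem 1. ∎

Given a reserve plan, strictly unstable modes thus need no lower bound on preferences. The obstruction comes from lossless modes, such as storage.

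### B. Exponential Prices under Constant Supply

The proof of Theorem 1(ii) uses a supply that is small at one step and large afterwards. For integrators, a constant supply is enough.

**Theorem 3.** *Let $r,\delta,C>0$, $\vartheta\in(0,1)$ and $n\ge1$. Consider $n$ scalar agents with $A_i=B_i=1$, $R_i=r$, zero initial states and constant total supply $C$. There are weights $Q_i\in(0,\delta]$ and finitely supported loads, whose exact cancellation consumes at most $\vartheta C$ per step, such that*

$$\lambda_0\ge r\left[\frac{\sqrt\vartheta}{17}\Big(1+\frac{\vartheta}{289}\Big)^{(n-1)/2}-1\right].$$

*If every $Q_i$ in this market is raised to $\delta$, all equilibrium prices become zero.*

*Proof.* Define $\mu_1=r$ and positive numbers $\mu_{i+1}$ by

$$\mu_{i+1}^2=\frac\vartheta{289}\sum_{l\le i}\mu_l^2.$$

The claimed lower bound equals $\mu_{n+1}-r$. Let $N_i=2^{n-i}N_n$ and $Q_i=\mu_i/N_i^2$, where the integer $N_n$ is large enough that all $Q_i\le\delta$.

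Set $\bar u_i(t)=\sqrt{\vartheta C}$ for $N_i\le t<2N_i$ and zero otherwise, and let $w_i=-\bar u_i$. These intervals are disjoint. So $(0,\bar u)$ is a reserve plan consuming at most $\vartheta C$, and Proposition 1 applies.

In equilibrium, put $z_i(t)=(r+\lambda_t)u_i(t)$ and $z_i(-1)=z_i(0)$. By (7), $Q_ix_i(t)=z_i(t)-z_i(t-1)$. Writing $\nabla^2z(t)=z(t+1)-2z(t)+z(t-1)$, the dynamics become

$$-\frac{\nabla^2z_i(t)}{Q_i}+\frac{z_i(t)}{r+\lambda_t}=\bar u_i(t).\tag{17}$$

Since $z_i(t)\to0$ and (17) excludes a negative minimum, $z_i\ge0$.

We show by induction that $r+\lambda_t\ge\mu_i$ for $0\le t<2N_i$, where $2N_{n+1}:=N_n$. This holds for $i=1$. Suppose it holds up to $i$. Then (17) gives

$$\mathcal Lz_i:=-N_i^2\nabla^2z_i+z_i\ge\mu_i\bar u_i\qquad\text{on }[0,2N_i).$$

Consider the comparison function

$$\psi(t)=1+\frac{t(t+1)-7\max\{t-N_i,0\}^2}{N_i^2}.$$

It satisfies $\psi(-1)=\psi(0)$ and $\psi(2N_i)\le0$. On $[0,N_i)$ we have $1\le\psi\le2$ and $N_i^2\nabla^2\psi=2$, so $\mathcal L\psi\le0$. On $[N_i,2N_i)$ we have $\psi\le5$ and $N_i^2\nabla^2\psi\ge-12$, so $\mathcal L\psi\le17$.

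It follows that $z_i-\mu_i\sqrt{\vartheta C}\,\psi/17$ cannot have a negative minimum on $[0,2N_i]$. Hence $z_i\ge\mu_i\sqrt{\vartheta C}/17$ on $[0,N_i)$, and the same argument applies to each earlier agent. For $t<N_i=2N_{i+1}$, the supply constraint now gives

$$(r+\lambda_t)^2C\ge\sum_{l\le i}z_l(t)^2\ge C\mu_{i+1}^2.$$

This completes the induction and proves the lower bound.

Finally, let all $Q_i=\delta$, and consider the agents' optimal inputs at zero price. For any $a\in\mathbb R^n$ with $\|a\|=1$, equation (17) shows that $f=\sum_ia_iu_i$ satisfies

$$-(r/\delta)\nabla^2f+f\le\sqrt{\vartheta C},\qquad f(-1)=f(0),\qquad f(t)\to0.$$

Evaluating at a positive maximum gives $f\le\sqrt{\vartheta C}$. Thus total demand never exceeds $\vartheta C$, and the unique equilibrium has zero prices. ∎

In this construction one agent is loaded at a time, and the loads last for a time exponential in $n$. Each nearly indifferent agent prepares far in advance for its own load, which raises the price faced by all faster agents. Testing a preference set only at its largest weights would report a price of zero.

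## V. NETWORK CONSTRAINTS AND FINITE HORIZONS

First replace the single supply constraint by finitely many capacity constraints

$$|u(t)|_l^2:=\frac1n\sum_is_{li}\|u_i(t)\|^2\le c_l(t),\qquad s_{li}\in[0,1].$$

Zonal import limits have this form. Each constraint has a multiplier $\mu_{l,t}\ge0$ that vanishes when the constraint is slack. Agent $i$ pays the locational price $\lambda_{i,t}=\sum_ls_{li}\mu_{l,t}$.

**Proposition 2.** *Let Assumption 1 hold and $\mathcal M(\Theta)<\infty$. Suppose a plan with $\|y\|_\infty\le\gamma$ satisfies $|\bar u(t)|_l^2\le c_l(t)-\epsilon$ for all $l,t$. Then there is an equilibrium in which (15) holds for $\max_i\lambda_{i,t}$, with the same $T$, whatever the number of constraints.*

*Proof.* The argument of Proposition 1 gives (6) with $\pi_i(t)=\lambda_{i,t}u_i(t)$. The multipliers need not be unique, but $\pi$ is still unique and continuous in $\tau$.

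For an active constraint, $|u|_l^2\ge|\bar u|_l^2+\epsilon$ and $|\bar u|_l\le\gamma$. Also $|\pi|\le\sum_l\mu_{l,t}|u|_l$. Therefore, at every step,

$$\langle v,\pi\rangle\ge\sum_l\mu_{l,t}|u|_l\big(|u|_l-|\bar u|_l\big)\ge\max\Big\{\epsilon_0|\pi|,\ \frac\epsilon2\sum_l\mu_{l,t}\Big\}.$$

For transient markets, Lemma 4 now gives (15) for $\sum_l\mu_{l,t}$, which is at least $\max_i\lambda_{i,t}$. The multipliers are thus bounded, and the truncation argument of Theorem 1(i) covers the general case. ∎

**Proposition 3.** *Let Assumption 1 hold, and suppose all types satisfy $Q\ge\underline\delta I$ and $P\le\bar pI$ for fixed $\underline\delta,\bar p>0$. Consider the horizon-$N$ market of [3], with terminal weights $Q_i$ and with loads allowed. Suppose a plan satisfies (3) for $t<N$ and has $|\bar x(N)|\le\gamma$. Then the equilibrium prices, extended by zero, satisfy (15) with some $T$ independent of $n$, $N$, the loads and the supply.*

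*Proof.* Run the Riccati recursion backward from $P_N=Q$. By monotonicity, $\underline\delta I\le P_t\le P$. Define $\ell(t)=W_t^{1/2}(v(t)+F_t\xi(t))$ with the corresponding gains, and put $y(N)=(\bar x(N),0)$ and $v(N)=0$. The time-varying form of (2) gives (4)–(6) and the bound $\|\mathcal G\ell\|_2^2\le\Delta\|\ell\|_2^2$ as before.

The matrices $F_t$ and $W_t^{-1/2}$ are uniformly bounded. Along the unforced closed loop, $x^\top P_tx$ is multiplied by at most $1-\underline\delta/\bar p$ at each step. So the blocks of $\mathcal G$ and $\mathcal D$ have a common exponentially decaying bound. Such a bound is dominated by a kernel (12) with $\eta_{ij}=2^{-j}$. Lemma 4 and (8) finish the proof. ∎

## VI. AN EXAMPLE

The boundary drawn by Theorem 1 is finer than a uniform closed-loop stability margin.

**Example 1.** Consider stores with leakage rates $h\in(0,1/3]$. For a fixed $s\ge0$, permit the scalar types

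$$A=1-h,\qquad B=R=1,\qquad0<Q\le\frac{h^2}{(\log(1/h))^{s}}.$$

The Riccati equation is $P=Q+A^2P/(1+P)$. It gives

$$\frac Q{3h}\le P\le\frac Qh\le h,\qquad h\le1-A_c\le2h,\qquad F=A_cP.$$

Writing $\asymp$ for equality up to constant factors,

$$E_\theta(t)=\frac{(Q^2+F^2)A_c^{2t-2}}{1-A_c^2}\asymp\frac{Q^2}{h^3}A_c^{2t-2}.$$

Hence $\bar E(t)\asymp1/\big(t(\log t)^{2s}\big)$ for $t\ge3$. The lower bound follows by taking $h=1/t$ and the largest permitted $Q$. The upper bound follows by treating $h\le t^{-1/2}$ and $h>t^{-1/2}$ separately.

By Theorem 1, the worst-case price is finite exactly when $s>1/2$. For every $s$, all types are open-loop stable and their closed-loop poles accumulate at $1$, so neither property decides the question.

## VII. CONCLUSIONS AND FUTURE WORKS

For linear-quadratic types satisfying Assumption 1, a reserve guarantees a price bound independent of time and population exactly when the memory index is finite. For fixed dynamics, upper bounds on the state weights suffice precisely when there are no unit-circle modes. When such modes are present, a lower bound along them is enough.

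Several questions remain. The negative results use loads bounded in mean square across the population, and bounds imposed agent by agent may lead to a different criterion. Necessity under constant supply is shown here only for the integrator family. For loads that persist forever, we prove that an affordable equilibrium exists, without asserting that its prices are unique. We have also not determined the optimal window length $T$ or treated nonquadratic utilities.
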